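\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{natbib}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title[Mis-specified Empirical Likelihood]{On a Phase Transition and the Logarithmic Rate of Mis-specified Empirical Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Empirical likelihood is often computed from constraints which no value of the parameter satisfies in expectation. This happens whenever an over-identified moment model is wrong, and it happens by construction in empirical likelihood ABC with more summaries than parameters. With unbounded constraints the usual root-$n$ theory is known to be unreliable. We determine what replaces it for a class of smooth, light-tailed constraints, which includes mean matching and Gaussian instrumental variable models. There is a sharp threshold for the size of the mis-specification, of the order of the reciprocal of the sample maximum. Below it the estimator is root-$n$ normal and the Bayesian empirical likelihood posterior satisfies a Bernstein-von Mises theorem. Above it the estimator fluctuates on the exact scale $\delta/\sqrt{\log n}$, where $\delta$ is the mis-specification, and credible balls miss every non-random target with probability tending to one. We identify the limit of the estimator, which depends on the shape of the tails, and we derive its limit distribution. For a linear model of a mean, with $r$ constraints and $d$ parameters, this is the law of a Dirichlet-weighted average of only $r-d$ normal vectors. The results on the estimator extend to all Cressie-Read divergences with negative index.
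\end{abstract}

\maketitle

\section{Introduction}

Many statistical models are specified only through estimating equations. Empirical likelihood \citep{owen} converts such equations into a likelihood by reweighting the sample until they hold exactly. If the equations are unbiased at some parameter value, the maximiser of this likelihood is asymptotically normal and efficient \citep{qin}, and has good higher order properties \citep{newey}. Multiplying the likelihood by a prior gives the Bayesian empirical likelihood (BayesEL) posterior \citep{lazar}, which \citet{mengersen} proposed as a fast alternative to approximate Bayesian computation (ABC).

\citet{cgnp} removed the need for analytic estimating equations in ABC. They simulate summary statistics at a parameter value, and reweight the replicates so that their mean equals the observed summary. As they point out, these constraints are biased once we condition on the data. With more summaries than parameters they are typically biased at \emph{every} parameter value, even if the model is correct. The effect of the number of replicates is therefore a question about mis-specified empirical likelihood. They study it for one constraint, using results of \citet{ghosh}, who showed that a biased constraint puts an exceptionally large weight on an extreme observation. Those expansions are for a fixed parameter value. They do not describe the maximiser of the likelihood when no parameter value fits.

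The same question has a longer history in econometrics. If the constraints are bounded, the estimator remains root-$n$ normal about a pseudo-true value \citep{chs}. \citet{grendar} study consistency for the minimiser of a population divergence. For constraints which are unbounded in every direction that divergence vanishes identically, so it singles out no parameter value. \citet{imbens} noticed a singularity in the influence function. Theorem 1 of \citet{schennach} states that root-$n$ consistency is lost in the unbounded case, and she conjectured the same for every Cressie-Read divergence with negative index. This led to exponentially tilted empirical likelihood, for which a theory under mis-specification is available \citep{schennach,chib}. For empirical likelihood itself, we know of no earlier work which identifies the limit of the estimator, its rate, its limit distribution, or the amount of mis-specification which it tolerates.

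In this article we answer these four questions for a class of light-tailed constraints. The simplest case shows what happens. Suppose $X_i\sim N(\mu,\Sigma)$ in $\R^r$, and the model is $E[X]=A\theta$ with $\theta\in\R^d$, $d<r$. Let $A\theta_*$ be the point of the model nearest to $\mu$ in the Mahalanobis metric, and let $\delta$ be its distance from $\mu$. The classical theory holds as long as $\delta\sqrt{2\log n}$ stays below one, and it fails when this quantity stays above one. For any fixed $\delta>0$ the estimator satisfies
\begin{equation}\label{eq:intro}
\sqrt{2\log n}\,(\hat\theta_n-\theta_*)\ \Rightarrow\ \delta\sum_{j=1}^{r-d}W_jN_j .
\end{equation}
Here $W$ is uniform on the simplex, and the $N_j$ are $N\{0,(A^T\Sigma^{-1}A)^{-1}\}$ vectors, independent of each other and of $W$. Thus $n$ observations are worth about $(r-d+1)\delta^{-2}\log n$. The posterior does not register this loss, and is narrower than the error of its own mode by a diverging factor. The rate $\sqrt{\log n}$ is not special to the normal distribution. It holds for Weibull-type tails with any exponent.

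Our proofs rest on one reduction. Up to a polynomially small error, the dual of the empirical likelihood problem has a non-random objective, and the data enter only through its domain, which is determined by their convex hull. We then use ideas from stochastic geometry. These are the limit set of a sample cloud \citep{davis} and the parabolic rescaling of a random convex hull \citep{eddy,calka}. The limiting objects are related to the storm process of \citet{smith} and the Gaussian-Delaunay tessellation of \citet{gkt}.

Section 2 describes the setting. Section 3 states the threshold and the limit distributions. Section 4 treats three examples, including the ABC empirical likelihood, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

\section{Empirical Likelihood with Mis-specified Constraints}

\subsection{The Estimator and the Posterior}
Let $\Theta\subset\R^d$ be compact and convex, and let $h_1(\theta),\ldots,h_n(\theta)$ be i.i.d.\ random functions with values in $\R^r$. We put $k=r-d\ge1$. With $\Delta_{n-1}$ the probability simplex, define
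\[
\ell_n(\theta)=\min\Big\{-\frac1n\sum_{i=1}^n\log(nw_i)~:~w\in\Delta_{n-1},\ \sum_{i=1}^nw_ih_i(\theta)=0\Big\}.
\]
When the origin is interior to the convex hull of the $h_i(\theta)$, convex duality \citep{owen} gives
\begin{equation}\label{eq:dual}
\ell_n(\theta)=\sup\Big\{\frac1n\sum_{i=1}^n\log\{1-\zeta^Th_i(\theta)\}~:~\max_i\zeta^Th_i(\theta)<1\Big\}.
\end{equation}
The estimator $\hat\theta_n$ is any measurable minimiser of $\ell_n$. For a continuous and positive prior density $\pi$, the BayesEL posterior is $\Pi_n(d\theta)\propto e^{-n\ell_n(\theta)}\pi(\theta)\,d\theta$.

We write $\Rightarrow$ for convergence in distribution. ``With high probability'' means with probability tending to one, and ``smooth'' means infinitely differentiable.

\subsection{Description of the Tails}
We describe an observation by a size $R$ and a direction $U$. The constraints may depend on $n$, so that the mis-specification can be either fixed or vanishing. The example to keep in mind is
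\begin{equation}\label{eq:radial}
h_i(\theta)=R_i\,G(U_i,\theta)-m(\theta),
\end{equation}
with $G$ and $m$ smooth. Constraints which are homogeneous in the data, apart from a constant term, have this form.

\begin{itemize}
\item[(A1)] (Light tails) We have $h_i(\theta)=h^{(n)}(R_i,U_i,\theta)$, where the $(R_i,U_i)$ are i.i.d.\ copies of $(R,U)$. The variable $U$ is independent of $R\ge0$, and has a positive continuous density on a compact $q$-dimensional Riemannian manifold $\cU$ without boundary. Moreover $P(R>t)=e^{-\psi(t)}$, where $\psi$ is continuously differentiable for large $t$ and $t\psi'(t)/\psi(t)\to\alpha\in(0,\infty)$.

\item[(A2)] (Smoothness) The functions $h^{(n)}(\rho,u,\theta)$ converge pointwise to a function $h$, and are smooth in $\theta$. They and each of their $\theta$-derivatives are $O(1+\rho)$, uniformly in $n$, $u$ and $\theta$. For large $\rho$ they are smooth in all arguments. As $n,M\to\infty$,
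\[
h^{(n)}(M\rho,u,\theta)/M\longrightarrow\rho\,G(u,\theta)
\]
uniformly on $[1/2,2]\times\cU\times\Theta$, together with every derivative.

\item[(A3)] (Curvature) For all $\lambda\ne0$ and $\theta\in\Theta$, the function $u\mapsto\lambda^TG(u,\theta)$ has a unique maximiser $u(\lambda,\theta)$, at which its Hessian is non-singular. The maximum $\sigma(\lambda,\theta)$ is positive, and $\nabla^2_\lambda\sigma$ has rank $r-1$.
\end{itemize}

Let $z_n(\theta)=-E[h_1(\theta)]$. By (A2), it converges with all its derivatives to $z(\theta)=-E[h(R,U,\theta)]$. We define
\begin{equation}\label{eq:gamma}
\gamma(\theta)=\max\{\lambda^Tz(\theta)~:~\sigma(\lambda,\theta)\le1\}.
\end{equation}
This is the size of the bias, measured by the gauge of the convex hull of $G(\cU,\theta)$. When $z(\theta)\ne0$, (A3) implies that the maximiser $\bar\lambda(\theta)$ in \eqref{eq:gamma} is unique and smooth. We call $\bar u(\theta)=u(\bar\lambda(\theta),\theta)$ the \emph{contact point}. It is the direction in which a large observation cancels the bias.

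\begin{itemize}
\item[(A4)] (Identifiability) The function $\gamma$ has a unique minimiser $\theta_*$, which is interior to $\Theta$. Put $A=\nabla z(\theta_*)$. If $z(\theta_*)=0$, then $A$ has rank $d$. If $z(\theta_*)\ne0$, then $\nabla^2\gamma(\theta_*)$ is positive definite and $\nabla\bar u(\theta_*)\ne0$.
\end{itemize}

The condition on $\nabla\bar u$ is used only to show that the limit distribution has no atoms.

\subsection{A Non-random Approximation}
Put $\eps_n=(\alpha\log n)^{-1/2}$, and define $M_n$ by $\psi(M_n)=\log(n\eps_n^q)$. Then $M_n=(\log n)^{1/\alpha+o(1)}$ is the size of the largest $R_i$. We often drop the subscript from $M_n$ and $\eps_n$. Let
\[
\hat\sigma_n(\lambda,\theta)=\max_{i\le n}\lambda^Th_i(\theta)/M,\qquad
\sigma_n(\lambda,\theta)=\max_{u\in\cU}\lambda^Th^{(n)}(M,u,\theta)/M .
\]
By (A2), (A3) and the implicit function theorem, for large $n$ the second maximum is attained at a unique point $u_n(\lambda,\theta)$. Furthermore $u_n\to u$ and $\sigma_n\to\sigma$ with all derivatives, uniformly on compact sets on which $\lambda\ne0$.

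Next we truncate the logarithm, in the spirit of the pseudo-logarithm of \citet{owen}. Fix $b\in(0,1)$ and a smooth function $f$ such that $f(x)=\log(1-x)$ for $x\le b$, $-(1-x)^{-2}\le f''(x)\le0$ for $b<x<1$, and $f''(x)=0$ for $x\ge1$. All derivatives of $f$ are bounded. By Taylor's formula and dominated convergence,
\begin{equation}\label{eq:Phi}
\Phi_n(\lambda,\theta):=M\,E\big[f\{\lambda^Th_1(\theta)/M\}\big]=\lambda^Tz_n(\theta)-\chi_n(\lambda,\theta)/M,
\end{equation}
where $\chi_n\to\frac12E[\{\lambda^Th(R,U,\theta)\}^2]$ with all derivatives, uniformly on bounded sets. The limit is positive definite in $\lambda$, because $\lambda^Th$ is unbounded for $\lambda\neq0$. We define
\begin{equation}\label{eq:gamman}
\gamma_n(\theta)=\max\{\Phi_n(\lambda,\theta)~:~\sigma_n(\lambda,\theta)\le1\},\qquad\theta_n\in\argmin_{\Theta}\gamma_n .
\end{equation}
Since $\gamma_n\to\gamma$ uniformly, $\theta_n\to\theta_*$. The non-random sequence $\theta_n$ will centre the estimator.

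\section{Properties of the Estimator and the Posterior}

Assumptions (A1) to (A4) are in force throughout. Let $\Sigma=\Var\{h(R,U,\theta_*)\}$. We measure the mis-specification by
\[
\delta_n^2=\min_{\theta\in\Theta}z_n(\theta)^T\Sigma^{-1}z_n(\theta),\qquad
c_n=M_n\,\sigma\big(\Sigma^{-1}z_n(\tilde\theta_n),\theta_*\big),
\]
where $\tilde\theta_n$ attains the minimum. Thus $\tilde\theta_n$ is the pseudo-true value of the generalised method of moments, and $c_n$ is of exact order $M_n\delta_n$. In particular $c_n\to\infty$ under any fixed mis-specification. If $\limsup c_n<1$, we choose the truncation point so that $b>\limsup c_n$.

\subsection{A Sharp Threshold}
The first lemma says that, on logarithmic scales, only the convex hull of the constraint vectors is random.

\begin{lemma}\label{lem:red}
There is a $\nu\in(0,1/2)$ such that, uniformly in $\theta\in\Theta$,
\begin{align}
M\ell_n(\theta)&=\max\{\Phi_n(\lambda,\theta)~:~\hat\sigma_n(\lambda,\theta)\le1\}+O_p(n^{-\nu})\label{eq:red}\\
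&=\{1+o_p(1)\}\gamma_n(\theta)+O_p(n^{-\nu}).\label{eq:first}
\end{align}
\end{lemma}

It follows that $M\ell_n\to\gamma$, which is a multivariate and uniform counterpart of Theorem 3.4 of \citet{ghosh}.

For large $n$, the concave programme defining $\gamma_n(\theta_n)$ has a unique solution $\lambda_n$ and a unique Lagrange multiplier $\beta_n\ge0$. The next lemma localises the estimator and decides whether the constraint in \eqref{eq:gamman} binds.

\begin{lemma}\label{lem:loc}
Let $a_n=\delta_n+1/M$.
\begin{enumerate}
\item[(i)] For every $\eta>0$ there is an $\eta'>0$ such that, with high probability, $M\ell_n(\theta)\ge M\ell_n(\theta_n)+\eta'a_n$ for all $\theta$ with $|\theta-\theta_n|\ge\eta a_n$.
\item[(ii)] If $\limsup c_n<1$, then $\sigma(\lambda_n,\theta_*)=c_n+o(1)$, and $\beta_n=0$ for large $n$.
\item[(iii)] If $\liminf c_n>1$, then $\beta_n/\delta_n$ is bounded away from zero and infinity.
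\end{enumerate}
\end{lemma}

These two cases correspond to different asymptotic theories. The following is our main result.

\begin{theorem}\label{thm:main}
\emph{(a)} Suppose $\limsup c_n<1$, and let $\cI=A^T\Sigma^{-1}A$. Then
\[
\sqrt n(\hat\theta_n-\theta_n)\Rightarrow N(0,\cI^{-1}),
\]
and the total variation distance between $\Pi_n$ and $N(\hat\theta_n,\cI^{-1}/n)$ tends to zero in probability.

\emph{(b)} Suppose $\liminf c_n>1$. Then the sequence
\[
\frac{\sqrt{\alpha\log n}}{\delta_n}\,(\hat\theta_n-\theta_n)
\]
is tight, and none of its subsequential limit laws has an atom. Moreover, for every $\eta>0$, the posterior probability of $\{\theta:|\theta-\hat\theta_n|\le\eta\,\delta_n/\sqrt{\log n}\}$ tends to one in probability.
\end{theorem}

As $c_n$ crosses one, the error of the estimator jumps from $n^{-1/2}$ to a negative power of $\log n$. Since the limit laws have no atoms, no other non-random centring improves the rate in (b). The posterior is narrower than this error, which has the following consequence.

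\begin{corollary}\label{cor:cover}
Suppose $\liminf c_n>1$. Let $C_n$ be either the smallest ball about $\hat\theta_n$ with a given posterior probability in $(0,1)$, or a likelihood ratio region $\{\theta:2n\ell_n(\theta)\le2n\ell_n(\hat\theta_n)+C\}$ with $C$ fixed. Then $P(\theta_n'\in C_n)\to0$ for every non-random sequence $\theta_n'$.
\end{corollary}

These regions therefore cannot be justified by any choice of a pseudo-true value.

\subsection{The Limit Distribution}
Let $(p_i,t_i)$ be the points of a Poisson process on $\R^q\times\R$ with intensity $e^t\,dp\,dt$, and put
\[
\cY(x)=\min_i\big\{t_i+\tfrac12|p_i-x|^2\big\},\qquad x\in\R^q .
\]
This random field is stationary. Up to a constant factor, $e^{-\cY}$ is the storm process of \citet{smith}.

Suppose $z(\theta_*)\ne0$. Choose coordinates on $\cU$ near $\bar u(\theta_*)$ in which the Hessian of $-\bar\lambda(\theta_*)^TG(\cdot,\theta_*)$ at that point is the identity. In these coordinates let $D_*=\nabla\bar u(\theta_*)$, and let $\cV$ be the range of $\nabla_\lambda u(\bar\lambda(\theta_*),\theta_*)$. Finally let $H_*=\nabla^2\log\gamma(\theta_*)$.

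\begin{theorem}\label{thm:fixed}
If $z(\theta_*)\ne0$, then $\hat\theta_n\to\theta_*$ in probability, and
\[
\sqrt{\alpha\log n}\,(\hat\theta_n-\theta_n)\Rightarrow
\argmin_{s\in\R^d}\Big[\tfrac12s^TH_*s+\max_{y\in\cV}\big\{\cY(D_*s+y)-\tfrac12|y|^2\big\}\Big].
\]
The minimiser is almost surely unique and its law has no atoms. If the constraints have the form \eqref{eq:radial}, with no dependence on $n$, then $\theta_n=\theta_*+O(1/M_n)$. In that case $\theta_n$ can be replaced by $\theta_*$ whenever $\alpha<2$.
\end{theorem}

The limit is explicit for linear models of a mean. The same explicit law holds for all our constraints if the mis-specification vanishes but stays well above the threshold.

\begin{theorem}\label{thm:dir}
Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] The constraints have the form \eqref{eq:radial} with no dependence on $n$, $G$ is free of $\theta$, $m$ is affine, and $z(\theta_*)\ne0$.
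\item[(ii)] We have $\delta_n\to0$ and $c_n\to\infty$, and $z_n(\tilde\theta_n)/\delta_n$ converges.
\end{enumerate}
Let $y=\lim z_n(\tilde\theta_n)/\delta_n$ and $\gamma_0(\vartheta)=\max\{\lambda^T(y+A\vartheta):\sigma(\lambda,\theta_*)\le1\}$. Let $H_0$ be the Hessian of $\log\gamma_0$ at its unique minimiser. Then
\[
\frac{\sqrt{\alpha\log n}}{\delta_n}\,(\hat\theta_n-\theta_n)\Rightarrow\sum_{j=1}^{k}W_jN_j ,
\]
where $W$ is uniform on $\Delta_{k-1}$, and $N_1,\ldots,N_k$ are i.i.d.\ $N(0,H_0^{-1})$ and independent of $W$.
\end{theorem}

The limit has covariance $2H_0^{-1}/(k+1)$, and it is normal only when $k=1$. The proof shows that the $k$ summands come from the vertices of one face of the limiting convex hull.

\subsection{Other Divergences}
For $\kappa<0$ let $f_\kappa(x)=-\int_0^x(1-t)^{1/\kappa}dt$. Replacing $\log(1-x)$ by $f_\kappa(x)$ in \eqref{eq:dual} gives the Cressie-Read estimator with index $\kappa$ \citep[Table 1]{schennach}. Empirical likelihood has index $-1$, and the Hellinger distance has index $-1/2$.

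\begin{theorem}\label{thm:cr}
For every $\kappa<0$, the statements about $\hat\theta_n$ in Theorems \ref{thm:main} to \ref{thm:dir} hold for the Cressie-Read estimator. The only changes are that $c_n$ is replaced by $|\kappa|c_n$, and that $\theta_n$ is defined from the corresponding truncation of $f_\kappa$.
\end{theorem}

This proves the conjecture of \citet[Section 2.3]{schennach} for our class of constraints. It also shows that under a fixed mis-specification all these estimators have the same limit $\theta_*$ and, after centring, the same limit law.

\section{Illustrative Examples and Applications}

\subsection{Matching a mean}\label{sec:mean}
Let $h_i(\theta)=X_i-\mathfrak g(\theta)$, with $\mathfrak g$ smooth, $X_i=\mu_n+\xi_i$ and $\mu_n\to\mu$. Suppose $\xi_i$ has density proportional to $\exp(-\|x\|^\alpha/\alpha)$, for a norm whose unit sphere $\cU$ is smooth and positively curved. With $R=\|\xi\|$, $U=\xi/\|\xi\|$ and $G(u)=u$, assumptions (A1) to (A3) hold and $M_n\sim(\alpha\log n)^{1/\alpha}$. Here $\gamma(\theta)=\|\mathfrak g(\theta)-\mu\|$. Assumption (A4) holds if $\gamma^2$ has a unique, interior and non-degenerate minimum, at which $\nabla\mathfrak g$ has rank $d$. So empirical likelihood estimates the point of the model nearest to $\mu$ in the norm which describes the tails.

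For normal data we have $c_n=M_n\delta_n$ and $\theta_n=\tilde\theta_n$. To see the latter, note that by rotation invariance $\gamma_n(\theta)$ depends only on $\|z_n(\theta)\|$. If $z_n\ne0$, the maximiser in \eqref{eq:gamman} has $\lambda^Tz_n\ge\Phi_n>0$. Lengthening $z_n$ then raises $\Phi_n$ and lowers $\sigma_n$ at that $\lambda$, so $\gamma_n$ is strictly increasing in $\|z_n\|$. For $\mathfrak g(\theta)=A\theta$ we get $H_0=A^T\Sigma^{-1}A$, and Theorem \ref{thm:dir} gives \eqref{eq:intro}.

The limit $\theta_*$ can be moved by an arbitrarily small change in the distribution. Let $\mathfrak g(\theta)=A\theta$ with $\mu$ outside the range of $A$. Let $X_i$ have law $(1-\eta)P_0+\eta N(\mu,\Omega)$, where $P_0$ has compact support and mean $\mu$. Our assumptions hold, since we can generate $P_0$ from values of $R$ in $[0,1]$ and put $X=\mu+(R-1)\Omega^{1/2}U$ otherwise. For every $\eta>0$, the limit solves $A^T\Omega^{-1}(A\theta_*-\mu)=0$. Every interior point of $\Theta$ solves this equation for some $\Omega$.

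\subsection{The ABC empirical likelihood}
Suppose the summary statistic is $N(A\theta,\Sigma)$ in $\R^r$, as in the usual large sample approximation, and its observed value is $g_o$. We generate $m$ replicates $A\theta+\xi_i$ with common random numbers, so that $h_i(\theta)=A\theta+\xi_i-g_o$. The nearest neighbour entropy estimate of \citet{cgnp} is then free of $\theta$. Under a flat prior, the mode of their posterior is therefore $\hat\theta_m$.

Let $\theta_*$ be the mode of the exact posterior given $g_o$, assumed interior to $\Theta$. Let $\delta$ be the Mahalanobis distance between $g_o$ and $A\theta_*$. Even under a correct model $\delta>0$ almost surely. Hence, conditionally on $g_o$, \eqref{eq:intro} holds with $m$ in place of $n$. The mode converges to the right value, but its Monte Carlo error is of exact order $(\log m)^{-1/2}$. To halve this error one must, asymptotically, replace $m$ by $m^4$. This conclusion concerns only the mode, since their posterior uses $e^{-\ell_m}$ rather than $e^{-m\ell_m}$.

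\subsection{Instrumental variables}
Let $h_i(\theta)=Z_i(Y_i-X_i^T\theta)$, where $(Z,X,Y)$ is a centred normal vector. Its covariance may depend on $n$, but converges to a non-singular limit. In the limit we can write $\lambda^TZ=e_1^T\xi$ and $Y-X^T\theta=e_2^T\xi$, with $\xi$ standard normal and $e_1=e_1(\lambda)$, $e_2=e_2(\theta)$ linearly independent. We take $R=|\xi|^2$, and let $U=\pm\xi/|\xi|$ range over projective space. Then $\alpha=1$ and $M_n\sim2\log n$.

The quadratic form $\lambda^TG(u,\theta)=(e_1^Tu)(e_2^Tu)$ has the simple largest eigenvalue
\[
\sigma(\lambda,\theta)=\tfrac12\big(e_1^Te_2+|e_1||e_2|\big),
\]
with eigenvector $e_1/|e_1|+e_2/|e_2|$. This gives (A3). Since $\lambda^Tz(\theta)=-e_1^Te_2$, we find $\gamma=2\varrho/(1-\varrho)$, where $\varrho(\theta)$ is the multiple correlation of $Y-X^T\theta$ with $Z$. Its minimiser $\theta_*$ is the population value of the limited information maximum likelihood estimator.

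Suppose $\theta_*$ is interior and the smallest canonical correlation between $Z$ and $(X,Y)$ is simple and equals $\varrho(\theta_*)$. Then (A4) holds. Indeed $\varrho^2$ is a Rayleigh quotient, and the component of the eigenvector orthogonal to the instruments has a direction with non-zero derivative in $\theta$.

For fixed invalid instruments, with $\varrho(\theta_*)>0$, Theorem \ref{thm:fixed} shows that $\sqrt{\log n}\,(\hat\theta_n-\theta_*)$ has an atomless limit law. If the smallest canonical correlation is $\varrho_n\to0$, then $\Sigma=|e_2|^2\Var(Z)$, $\delta_n\sim\varrho_n$ and $c_n=M_n\delta_n/2$. So the threshold is at $\varrho_n\log n=1$.

\section{Discussion}

We have shown that, for a class of light-tailed constraints, empirical likelihood tolerates a mis-specification of the order of the reciprocal of the sample maximum. This is far larger than the order $n^{-1/2}$ of conventional local alternatives. Past an explicit threshold the estimator is governed by the sample extremes, and its effective sample size is only of order $\delta_n^{-2}\log n$. The BayesEL posterior and the likelihood ratio regions do not widen to match.

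The assumptions leave the bulk of the distribution free, but they do restrict the tails. By (A3), all the constraints must grow at the same rate and the limiting hull must be smooth. This excludes, for instance, a mean constraint combined with a variance constraint, and instruments which include an intercept. We have not treated these cases, nor the critical window $c_n\to1$. Finally, all our results are asymptotic on a logarithmic scale, so the constants should be used with care at moderate sample sizes.

\appendix
\section*{Appendix}

Below, $c$ and $C$ are positive constants which may change from line to line. By (A1), $\psi$ is regularly varying with index $\alpha$. So $R$ has all moments, and for each $t>0$,
\begin{equation}\label{eq:tail}
P(R>tM)=n^{-t^\alpha+o(1)} .
\end{equation}

\medskip
\noindent{\it Proof of Lemma \ref{lem:red}.}
By \eqref{eq:tail}, $\max_iR_i/M\to1$ in probability. Also, for every $t<1$ and every non-empty open $B\subset\cU$, with high probability some $i$ has $R_i>tM$ and $U_i\in B$. By (A2), $h^{(n)}(M\rho,u,\theta)/M\to\rho G(u,\theta)$ uniformly on the whole range $0\le\rho\le2$. Hence, by compactness,
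\begin{equation}\label{eq:hull}
\sup_{\lambda\ne0,\,\theta}\big|\hat\sigma_n(\lambda,\theta)/\sigma_n(\lambda,\theta)-1\big|=o_p(1).
\end{equation}
So with high probability \eqref{eq:dual} applies for all $\theta$, and the sets $\{\hat\sigma_n\le1\}$ lie in a fixed ball.

Put $\zeta=\lambda/M$ in \eqref{eq:dual}, and let $\hat\Phi_n=(M/n)\sum_if(\lambda^Th_i/M)$. The functions $Mf(\lambda^Th_i/M)$ vanish at $\lambda=0$, and on the ball they are Lipschitz in $(\lambda,\theta)$ with constant $C(1+R_i)$. The maximal inequality for such classes \citep[Example 19.7 and Corollary 19.35]{vdv} gives $\sup|\hat\Phi_n-\Phi_n|=O_p(n^{-1/2})$. Since $\log(1-x)\le f(x)$, this proves the upper bound in \eqref{eq:red}.

For the lower bound, multiply a feasible $\lambda$ by $1-1/n$. This changes $\Phi_n$ by $O(1/n)$. At $x=\lambda^Th_i/M$ the gap $f(x)-\log(1-x)$ is now at most $\log n$. It vanishes unless $x>b$, which forces $R_i>cM$. By \eqref{eq:tail}, the proportion of such $i$ is $O_p(n^{-2\nu})$ for some $\nu\in(0,1/2)$. As $M=n^{o(1)}$, \eqref{eq:red} follows.

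Finally, concavity and $\Phi_n(0,\theta)=0$ give $\Phi_n(t\lambda,\theta)\ge t\Phi_n(\lambda,\theta)$ for $0\le t\le1$. Together with \eqref{eq:hull}, this yields \eqref{eq:first}. \hfill$\square$

\bigskip
\noindent{\it Proof of Lemma \ref{lem:loc}.}
Let $\mathcal L_n=\Phi_n-\beta_n(\sigma_n-1)$ be the Lagrangian. For a concave programme with a strictly feasible point, a unique solution and a unique multiplier, the derivative of the value in a parameter equals that of the Lagrangian \citep[Corollary 5]{milgrom}. Since $\theta_n$ is an interior minimiser of $\gamma_n$ for large $n$,
\begin{equation}\label{eq:kkt}
\nabla_\lambda\mathcal L_n(\lambda_n,\theta_n)=0,\qquad\nabla_\theta\mathcal L_n(\lambda_n,\theta_n)=0 .
\end{equation}
If $\beta_n>0$, then $\sigma_n(\lambda_n,\theta_n)=1$, and Euler's identity gives
\begin{equation}\label{eq:beta}
\beta_n=\lambda_n^Tz_n(\theta_n)+O(1/M).
\end{equation}

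Suppose first that $z(\theta_*)\ne0$. Then $\delta_n$ has a positive limit and $c_n\to\infty$. Part (i) follows from \eqref{eq:first} and (A4). Since $\nabla_\lambda\Phi_n(\lambda_n,\theta_n)\to z(\theta_*)\neq0$, we have $\beta_n>0$. Then \eqref{eq:beta} gives $\beta_n\to\gamma(\theta_*)$, which proves (iii).

Now suppose $z(\theta_*)=0$, so that $a_n\to0$ and $\tilde\theta_n\to\theta_*$. It suffices to argue along subsequences on which $z_n(\tilde\theta_n)/a_n\to y$ and $1/(Ma_n)\to\omega$. The first order condition for $\tilde\theta_n$ gives $A^T\Sigma^{-1}y=0$. By \eqref{eq:Phi}, locally uniformly in $\vartheta$,
\begin{equation}\label{eq:ginf}
\frac{\gamma_n(\tilde\theta_n+a_n\vartheta)}{a_n}\longrightarrow
\gamma_\infty(\vartheta)=\max_{\sigma(\lambda,\theta_*)\le1}\Big\{\lambda^T(y+A\vartheta)-\frac\omega2\lambda^T\Sigma\lambda\Big\}.
\end{equation}
Moreover, by (A4), for all $\theta\in\Theta$,
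\begin{equation}\label{eq:growth}
\gamma_n(\theta)\ge c|z_n(\theta)|-C/M\ge c|\theta-\tilde\theta_n|-Ca_n .
\end{equation}

So the convex function $\gamma_\infty$ has a minimiser $\vartheta_*$. We claim that it is unique. As zero is a subgradient at $\vartheta_*$, some maximiser $\lambda$ in \eqref{eq:ginf} has $A^T\lambda=0$. This $\lambda$ is then also a maximiser at any other minimiser $\vartheta'$. Comparing the two first order conditions, $A(\vartheta'-\vartheta_*)$ is zero if $\sigma(\lambda,\theta_*)<1$, and is a multiple of $\nabla_\lambda\sigma$ otherwise. In the second case $\lambda^T\nabla_\lambda\sigma=1$ and $\lambda^TA=0$, so the multiple is zero. Hence $\vartheta'=\vartheta_*$.

It follows from \eqref{eq:ginf} and \eqref{eq:growth} that $(\theta_n-\tilde\theta_n)/a_n\to\vartheta_*$, and that (i) holds with $\gamma_n$ in place of $M\ell_n$. Since $\gamma_n(\theta_n)=O(a_n)$, \eqref{eq:first} gives (i).

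By \eqref{eq:beta} we may also assume that $\lambda_n\to\lambda_*$ and $\beta_n/a_n\to\bar\beta<\infty$. Then $\lambda_*$ is a maximiser in \eqref{eq:ginf} at $\vartheta_*$, and \eqref{eq:kkt} gives
\begin{equation}\label{eq:limkkt}
y+A\vartheta_*=\omega\Sigma\lambda_*+\bar\beta\,\nabla_\lambda\sigma(\lambda_*,\theta_*),\qquad A^T\lambda_*=0,
\end{equation}
where the last term of the first equation is absent if $\bar\beta=0$.

In case (ii), $\omega>0$, and $\sigma(\Sigma^{-1}y/\omega,\theta_*)=\lim c_n<1$. So $\Sigma^{-1}y/\omega$ is the maximiser at $\vartheta=0$. It is annihilated by $A^T$, and therefore $\vartheta_*=0$ and $\lambda_*=\Sigma^{-1}y/\omega$. The constraint is thus slack for large $n$, which proves (ii).

In case (iii), $a_n/\delta_n$ is bounded, so $y\ne0$. Suppose $\bar\beta=0$. Multiplying \eqref{eq:limkkt} by $A^T\Sigma^{-1}$ gives $\vartheta_*=0$, so that $y=\omega\Sigma\lambda_*$ and $\omega>0$. Then $c_n\to\sigma(\lambda_*,\theta_*)\le1$, a contradiction. Hence $\bar\beta>0$. \hfill$\square$

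\bigskip
\noindent{\it Proof of Theorem \ref{thm:main}(a).}
Here $\delta_n=O(1/M)$, so $z(\theta_*)=0$. Let $\Psi(\zeta,\theta)=n^{-1}\sum_if\{\zeta^Th_i(\theta)\}$ and $\zeta_n=\lambda_n/M$. By Lemma \ref{lem:loc}(ii) and \eqref{eq:kkt}, $\nabla\Psi(\zeta_n,\theta_n)$ has mean zero. Since $\zeta_n\to0$, Lyapunov's theorem gives, at this point,
\[
\sqrt n\,\nabla_\zeta\Psi\Rightarrow N(0,\Sigma),\qquad\sqrt n\,\nabla_\theta\Psi=o_p(1).
\]
The third derivatives of $\Psi$ are $O_p(1)$ uniformly on bounded sets. Therefore, uniformly on shrinking neighbourhoods of $(0,\theta_*)$,
\[
\nabla^2\Psi=\begin{pmatrix}-\Sigma&A\\A^T&0\end{pmatrix}+o_p(1).
\]
So with high probability, for all $|\theta-\theta_n|\le\eta/M$, the function $\Psi(\cdot,\theta)$ has a stationary point $\hat\zeta(\theta)$ within $C\eta/M$ of $\zeta_n$. By \eqref{eq:hull}, for small $\eta$,
\[
\max_i\hat\zeta(\theta)^Th_i(\theta)\le c_n+C\eta+o_p(1)<b .
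\]
The truncation is thus inactive, and $\hat\zeta(\theta)$ solves the concave problem \eqref{eq:dual}. Hence $\ell_n(\theta)=\Psi(\hat\zeta(\theta),\theta)$ on this ball. Differentiating, we get $\nabla^2\ell_n=\cI+o_p(1)$ uniformly on the ball, and
\[
\sqrt n\,\nabla\ell_n(\theta_n)=A^T\Sigma^{-1}\sqrt n\,\nabla_\zeta\Psi(\zeta_n,\theta_n)+o_p(1)\Rightarrow N(0,\cI).
\]
Outside the ball, Lemma \ref{lem:loc}(i) gives $n\ell_n(\theta)\ge n\ell_n(\theta_n)+cn/M^2$ with high probability. So that region does not contain $\hat\theta_n$, and its posterior mass tends to zero. Taylor's formula now gives the limit law of $\hat\theta_n$. It also shows that on the ball, in the variable $s=\sqrt n(\theta-\hat\theta_n)$, the posterior density is proportional to $\{1+o(1)\}\exp[-\frac12s^T\{\cI+o_p(1)\}s]$, uniformly in $s$. This implies the convergence in total variation. \hfill$\square$

\bigskip
\noindent{\it Local coordinates above the threshold.}
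From now on $\liminf c_n>1$. By Lemma \ref{lem:loc}(iii), any subsequence has a further subsequence along which
\[
\lambda_n\to\lambda_*,\qquad\beta_n\to\beta_*,\qquad1/(M\beta_n)\to\iota<\infty .
\]
We work along it. If $z(\theta_*)\ne0$, then $\beta_*=\gamma(\theta_*)$, $\lambda_*=\bar\lambda(\theta_*)$ and $\iota=0$. Otherwise $\beta_*=0$ and $A^T\lambda_*=0$. Subscripts on $\sigma$ will denote derivatives at $(\lambda_*,\theta_*)$.

Let $V=\{v\in\R^r:v^T\sigma_\lambda=0\}$, which does not contain $\lambda_*$. For $v\in V$, $s\in\R^d$ and $\tau\in\R$, put
\[
\theta(s)=\theta_n+\beta_n\eps s,\qquad
\lambda(v,s,\tau)=(1+\eps^2\tau)\,\frac{\lambda_n+\eps v}{\sigma_n(\lambda_n+\eps v,\theta(s))}.
\]
At this point $\sigma_n=1+\eps^2\tau$, so that $\Phi_n=\mathcal L_n+\beta_n\eps^2\tau$.

Consider the function $(x,s)\mapsto\beta_n^{-1}\mathcal L_n(\lambda_n+x,\theta_n+\beta_ns)$. By \eqref{eq:kkt} its gradient vanishes at the origin. By \eqref{eq:Phi} its third derivatives are bounded near the origin, and its quadratic Taylor term converges to
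\[
Q_0(x,s)=-\tfrac12x^T(\sigma_{\lambda\lambda}+\iota\Sigma)x+x^T(A-\beta_*\sigma_{\lambda\theta})s
+\tfrac12\beta_*s^T\{\nabla^2(\lambda_*^Tz)(\theta_*)-\beta_*\sigma_{\theta\theta}\}s .
\]
With $N^2=|v|^2+|s|^2+|\tau|$ and $\eps N$ small, we have
\[
\{\lambda(v,s,\tau)-\lambda_n\}/\eps=v-\beta_*(\sigma_\theta^Ts)\lambda_*+\{o(1)+O(\eps N)\}N .
\]
Define $Q(v,s)=Q_0(v-\beta_*(\sigma_\theta^Ts)\lambda_*,s)$. It follows that for each $\eta>0$ there is an $\eta_0>0$ such that, for large $n$ and whenever $\eps N\le\eta_0$,
\begin{equation}\label{eq:expand}
\left|\frac{\Phi_n(\lambda(v,s,\tau),\theta(s))-\gamma_n(\theta_n)}{\beta_n\eps^2}-Q(v,s)-\tau\right|\le\eta N^2 .
\end{equation}

Choose coordinates near $u(\lambda_*,\theta_*)$ in which the Hessian of $-\lambda_*^TG(\cdot,\theta_*)$ there is the identity. Let $D_1=\nabla_\lambda u$ and $D_2=\beta_*\nabla_\theta u$ at $(\lambda_*,\theta_*)$. Differentiating the first order condition for $u(\lambda,\theta)$ gives $\sigma_{\lambda\lambda}=D_1^TD_1$. By (A3) its kernel is spanned by $\lambda_*$. So $D_1$ is injective on $V$, and $P=D_1^TD_1+\iota\Sigma$ is positive definite on $V$. Completing the square,
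\[
Q(v,s)=\tfrac12s^THs-\tfrac12(v-Ls)^TP(v-Ls)
\]
for a symmetric matrix $H$ and a linear map $L:\R^d\to V$. Put $D=D_1L+D_2$.

We claim that $H$ is positive definite and $D\ne0$. If $z(\theta_*)\ne0$, then $Q$ is the quadratic Taylor term of
\begin{equation}\label{eq:ratio}
(v,s)\mapsto\frac{(\lambda_*+v)^Tz(\theta_*+\beta_*s)}{\beta_*\,\sigma(\lambda_*+v,\theta_*+\beta_*s)},
\end{equation}
whose maximum over $v$, for small $s$, is $\gamma(\theta_*+\beta_*s)/\beta_*$. The implicit function theorem gives
\begin{equation}\label{eq:HD}
H=\beta_*^2H_*,\qquad D=\beta_*D_*,
\end{equation}
and the claim follows from (A4). If $z(\theta_*)=0$, then
\begin{equation}\label{eq:flat}
Q(v,s)=v^TAs-\tfrac12v^TPv,\qquad D_2=0,\qquad A^T\lambda_*=0 .
\end{equation}
Since $V$ and $\lambda_*$ span $\R^r$, the form $v\mapsto v^TAs$ vanishes on $V$ only if $s=0$. So $L$ is injective, $H=L^TPL$ is positive definite, and $D=D_1L\ne0$.

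Next put $\cY_n(v,s)=\eps^{-2}\{1-\hat\sigma_n(\lambda(v,s,0),\theta(s))\}$. By homogeneity, $\lambda(v,s,\tau)$ is feasible in \eqref{eq:red} exactly when
\begin{equation}\label{eq:feas}
\tau\le\cY_n(v,s)/\{1-\eps^2\cY_n(v,s)\}.
\end{equation}
In particular $\tau\le\cY_n(v,s)$ is sufficient.

\begin{lemma}\label{lem:pp}
\emph{(i)} Up to a non-random additive constant, $\cY_n(v,s)\Rightarrow\cY(D_1v+D_2s)$ in the topology of uniform convergence on compact sets.

\emph{(ii)} For small $\eta_0$ and every $\eta>0$, the probability that
\[
\cY_n(v,s)\ge-T-\eta(|v|^2+|s|^2)\quad\text{whenever }\eps(|v|+|s|)\le\eta_0
\]
tends to one as $n\to\infty$ and then $T\to\infty$.
\end{lemma}

\noindent{\it Proof.}
Put $t_i=\psi(M)-\psi(R_i)$ and $u_n^*=u_n(\lambda_n,\theta_n)$. For $t$ bounded above and $n$ large, the expected number of $i$ with $t_i<t$ and $U_i\in B$ is $\eps^{-q}e^tP(U\in B)$. Let $p_i=(U_i-u_n^*)/\eps$ in our coordinates. Then the points $(p_i,t_i)$ converge on bounded sets to a Poisson process with intensity proportional to $e^t\,dp\,dt$. The constant of proportionality only shifts $\cY$, and we suppress it.

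The expected number of $i$ which violate
\begin{equation}\label{eq:tbound}
t_i\ge-T-\eta\,\eps^{-2}\dist(U_i,u_n^*)^2
\end{equation}
is $\eps^{-q}e^{-T}E\exp\{-\eta\eps^{-2}\dist(U,u_n^*)^2\}\le C_\eta e^{-T}$. We work on the event that there is no violation.

Write $\lambda=\lambda(v,s,0)$, $\theta=\theta(s)$ and $u'=u_n(\lambda,\theta)$. Then $\cY_n=\min_iy_i$, where $y_i=\eps^{-2}\{1-\lambda^Th_i(\theta)/M\}$. Recall that $\max_iR_i/M\to1$. So if $(R_i/M,U_i)$ is outside a small fixed neighbourhood of $(1,u')$, then $y_i\ge c\eps^{-2}$ by (A3). Inside this neighbourhood, both $\eps^2M\psi'(M\rho)$ and the $\rho$-derivative of $\lambda^Th^{(n)}(M\rho,u,\theta)/M$ lie between positive constants. Since the maximum at $u'$ is non-degenerate,
\[
y_i\ge c\,t_i^+-C\,t_i^-+c\,\eps^{-2}\dist(U_i,u')^2 .
\]
Also $\dist(u',u_n^*)\le C\eps(|v|+|s|)$. For small $\eta$, \eqref{eq:tbound} therefore gives
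\[
y_i\ge c\,t_i^++\tfrac12c\,\eps^{-2}\dist(U_i,u')^2-CT-C\eta(|v|^2+|s|^2),
\]
with constants free of $\eta$ and $T$. This proves (ii).

The last bound and \eqref{eq:tbound} also show that, for bounded $(v,s)$, only points $(p_i,t_i)$ in a bounded set can have $y_i$ below a given level. For such points $1-R_i/M=\eps^2\{t_i+o(1)\}$, because $\eps^2M\psi'(M)\to1$. Moreover $u'-u_n^*=\eps\{D_1v+D_2s+o(1)\}$. By Taylor's formula, uniformly,
\[
y_i=t_i+\tfrac12|p_i-D_1v-D_2s|^2+o(1).
\]
A large bounded set contains a point $(p_i,t_i)$ with probability close to one, and so (i) follows. \hfill$\square$

\medskip
The limiting criterion is
\begin{equation}\label{eq:Z}
\cZ(s)=\max_{v\in V}\{Q(v,s)+\cY(D_1v+D_2s)\}=\tfrac12s^THs+\Upsilon(s),
\end{equation}
where $\Upsilon(s)=\max_{v\in V}\{\cY(Ds+D_1v)-\frac12v^TPv\}$.

The calculation leading to \eqref{eq:tbound} applies to the Poisson process as well. It shows that, almost surely, $\cY$ is locally a minimum of finitely many paraboloids, and $\cY(x)+\eta|x|^2$ is bounded below for every $\eta>0$. Furthermore
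\begin{equation}\label{eq:poly}
\cY(x+y)-\tfrac12|y|^2=\min_i\big\{t_i+\tfrac12|p_i-x|^2-(p_i-x)^Ty\big\}.
\end{equation}
The convex hull of the $p_i$ is $\R^q$. So \eqref{eq:poly} tends to $-\infty$ as $|y|\to\infty$, uniformly for bounded $x$. Hence the maxima in \eqref{eq:Z} are attained, $\Upsilon$ is locally Lipschitz, and $\cZ$ grows quadratically.

\begin{lemma}\label{lem:limit}
Almost surely $\cZ$ has a unique minimiser $S$, and the law of $S$ has no atoms. If \eqref{eq:flat} holds and $\iota=0$, then $S$ is distributed as $\sum_{j=1}^kW_jN_j$, where $W$ is uniform on $\Delta_{k-1}$ and the $N_j$ are i.i.d.\ $N(0,H^{-1})$ and independent of $W$.
\end{lemma}

\noindent{\it Proof.}
\emph{Uniqueness.} We move the vertex of the parabola, as \citet{groeneboom} does for Brownian motion. Let $\mathcal S(x)$ be the set of minimisers of $\frac12(s-x)^TH(s-x)+\Upsilon(s)$. It is a singleton whenever the convex conjugate of $\cZ$ is differentiable at $Hx$, and so for almost every $x$. Since $\Upsilon$ is stationary, the law of $\mathcal S(x)-x$ does not depend on $x$. By Fubini's theorem, $\mathcal S(0)$ is almost surely a singleton.

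For the rest of the proof put $\tilde t_i=t_i+\frac12|p_i|^2$. The points $(p_i,\tilde t_i)$ have intensity $e^{\tilde t-|p|^2/2}$. So the $p_i$ are i.i.d.\ standard normal marks attached to the $\tilde t_i$.

\emph{The case \eqref{eq:flat}.} Here $\cZ(s)=\max_{v\in V}\{v^TAs+g(v)\}$, with the concave function
\[
g(v)=\min_i(\tilde t_i-p_i^TD_1v)-\tfrac12\iota\,v^T\Sigma v .
\]
Let $V_0=\{v\in V:A^Tv=0\}$, which has dimension $k-1$, and let $v_0$ maximise $g$ on $V_0$. There is then a probability vector $W$, supported on the finitely many $i$ which attain the minimum at $v_0$, such that $e=D_1^T\sum_iW_ip_i+\iota\Sigma v_0$ is orthogonal to $V_0$. Hence some $S$ satisfies $v^TAS=v^Te$ for all $v\in V$. Since $-e$ is a supergradient of $g$ at $v_0$, we get $\cZ(S)=g(v_0)\le\cZ(s)$ for all $s$. So $S$ is the minimiser. Taking $v$ in the range of $L$, and using $L^TA=H$, we obtain
\begin{equation}\label{eq:S}
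HS=\sum_iW_iD^Tp_i+\iota L^T\Sigma v_0 .
\end{equation}

We can choose $v_0$ and $W$ as functions of the $\tilde t_i$ and of the projections $x_i$ of the $p_i$ on $D_1V_0$. The range of $D$ meets $D_1V_0$ only in zero, because $A^TL=H$ is invertible. So, given the $(x_i,\tilde t_i)$, the vector $S$ is non-singular normal. In particular its law has no atoms.

Suppose also that $\iota=0$. Then $v^TD_1^TD=v^TA$ on $V$. So the range of $D$ is orthogonal to $D_1V_0$, and $D^TD=H$. The vectors $H^{-1}D^Tp_i$ in \eqref{eq:S} are therefore i.i.d.\ $N(0,H^{-1})$ and independent of $W$. If $k=1$, then $W$ sits on the smallest $\tilde t_i$ and we are done.

Let $k\ge2$, and identify $D_1V_0$ with $\R^{k-1}$. We have $\sum_iW_ix_i=0$. Since the points are in general position, $W$ gives the barycentric coordinates of the origin in a facet of the lower convex hull of the $(x_i,\tilde t_i)$, and this facet has $k$ vertices. Shift $\tilde t$ so that the intensity is $e^{\tilde t}\varphi(x)$, with $\varphi$ the standard normal density. No point lies below the plane $\tilde t=\tau+v^Tx$ with probability $\exp(-e^{\tau+|v|^2/2})$.

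We apply the multivariate Mecke formula \citep[Theorem 4.4]{last}, and change variables from the $k$ heights to $(\tau,v)$. The Jacobian is proportional to the volume $\mathrm{vol}(x)$ of the simplex with vertices $x_1,\ldots,x_k$. For bounded symmetric $F$, we find that $E[F(W)]$ is proportional to
\[
\int F(W(x))\,1_{\{0\in\mathrm{conv}(x)\}}\,\mathrm{vol}(x)\prod_{j=1}^k\varphi(x_j-v)\;e^{k(\tau+|v|^2/2)}\exp\big(-e^{\tau+|v|^2/2}\big)\,d\tau\,dv\,dx .
\]
The integral over $\tau$ is a constant. Put $x_j'=x_j-v$. Then $W(x)$ gives the barycentric coordinates of $-v$ in the simplex $x'$, and the remaining factors are free of $v$. Integrating over $v$ shows that $W$ is uniform on $\Delta_{k-1}$.

\emph{The case $z(\theta_*)\ne0$.} Here $\iota=0$. Let $\Gamma$ be the orthogonal projection on $\cV=D_1V$, which has dimension $r-1$, and let $\Gamma^\perp=I-\Gamma$. Apply the first order condition for maximising \eqref{eq:poly} over $y\in\cV$, and then Carath\'eodory's theorem. For each $s$ there is a set $J$ of $r$ indices such that $\Upsilon(s)$ equals
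\[
\Upsilon_J(s)=\sum_{i\in J}W_i^J(s)\,(\tilde t_i-p_i^TDs)+\tfrac12|Ds|^2 .
\]
Here $W^J(s)$ is the affine function of $s$ determined by $\sum W^J_i=1$ and $\sum W^J_i\Gamma p_i=\Gamma Ds$.

Fix $s_0$ with $Ds_0\ne0$, and let $\dot W^J$ be the derivative of $W^J$ in the direction $s_0$. The quadratic part of $\Upsilon_J$, evaluated at $s_0$, is
\[
\tfrac12|\Gamma^\perp Ds_0|^2-\tfrac12|\Gamma Ds_0|^2-\sum_{i\in J}\dot W^J_i\,p_i^T\Gamma^\perp Ds_0 .
\]
If one of $\Gamma Ds_0$ and $\Gamma^\perp Ds_0$ vanishes, this is a non-zero constant. Otherwise it is a non-degenerate normal variable given the $\Gamma p_i$. So almost surely none of the countably many $\Upsilon_J$ is affine.

By Rademacher's theorem, at almost every $s$ the gradient $\nabla\Upsilon(s)$ exists and equals some $\nabla\Upsilon_J(s)$. Hence it takes any given value only on a null set. Now fix $a\in\R^d$. If $x+a\in\mathcal S(x)$, then $\nabla\Upsilon(x+a)$ either does not exist or equals $-Ha$. This happens only for a null set of $x$. Stationarity and Fubini's theorem give $P(S=a)=0$. \hfill$\square$

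\bigskip
\noindent{\it Proof of Theorem \ref{thm:main}(b).}
Put $\cZ_n(s)=\{M\ell_n(\theta(s))-\gamma_n(\theta_n)\}/(\beta_n\eps^2)$. Since $\beta_n\eps^2=n^{-o(1)}$, the error in \eqref{eq:red} is negligible on this scale.

We first show that $\cZ_n\Rightarrow\cZ$ uniformly on $|s|\le K$. Consider the feasible points $\lambda(v,s,\tau)$ with $|v|\le B$ and $\tau\ge-B$. By \eqref{eq:expand}, \eqref{eq:feas} and Lemma \ref{lem:pp}(i), on this piece the rescaled problem converges to that of maximising $Q(v,s)+\tau$ subject to $\tau\le\cY(D_1v+D_2s)$. By \eqref{eq:poly}, the supremum of the limiting objective over the part where $|v|=B$ or $\tau=-B$ tends to $-\infty$ as $B\to\infty$, uniformly in $|s|\le K$. For large $B$ and $n$, with probability close to one, the objective on that part is thus smaller than at $v=0$, $\tau=\cY_n(0,s)$. Since $\Phi_n$ is concave and the feasible set is convex, the global maximum lies in the piece. This proves the convergence.

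Next we show tightness. Take $v=Ls$ and $\tau=-T-\eta|s|^2$, with $\eta$ small. By Lemma \ref{lem:pp}(ii), for large $T$ and with probability close to one, this point is feasible for all $|s|\le\eta_1/\eps$, where $\eta_1$ is a small constant. Then \eqref{eq:expand} gives
\[
\cZ_n(s)\ge\tfrac14s^THs-2T,\qquad|s|\le\eta_1/\eps .
\]
For $|s|>\eta_1/\eps$ we have $|\theta(s)-\theta_n|\ge ca_n$, and Lemma \ref{lem:loc}(i) gives $\cZ_n(s)\ge\cZ_n(0)+c\eps^{-2}$. So the approximate minimisers of $\cZ_n$ are bounded in probability.

By Lemma \ref{lem:limit}, the continuous function $\cZ$ has a unique minimiser. Passing to an almost sure representation, we conclude that
\begin{equation}\label{eq:conv}
(\hat\theta_n-\theta_n)/(\beta_n\eps)\Rightarrow S,
\end{equation}
and that $E_n=\{\theta:M\ell_n(\theta)\le M\ell_n(\hat\theta_n)+n^{-\nu/2}\}$ has diameter $o_p(\beta_n\eps)$. With Lemmas \ref{lem:loc}(iii) and \ref{lem:limit}, this proves the statement about $\hat\theta_n$.

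It remains to show that $\Pi_n(E_n)\to1$. With high probability, $\hat\sigma_n$ and $\Phi_n$ are Lipschitz on bounded sets with a fixed constant. If $\lambda$ is feasible at $\theta$, then $\lambda/(1+C|\theta-\theta'|)$ is feasible at $\theta'$. So the maximum in \eqref{eq:red} is Lipschitz in $\theta$. Hence $M\ell_n\le M\ell_n(\hat\theta_n)+O_p(n^{-\nu})$ on the ball of radius $n^{-\nu}$ about $\hat\theta_n$. It follows that, with high probability,
\[
\Pi_n(\Theta\setminus E_n)\le Cn^{d\nu}\exp\{-n^{1-\nu/2}/(2M)\}\longrightarrow0 .
\]
\hfill$\square$

\bigskip
\noindent{\it Proof of Corollary \ref{cor:cover}.}
The likelihood ratio region lies in $E_n$ for large $n$, and $\Pi_n(E_n)\to1$. So in both cases $C_n$ lies within $o_p(\beta_n\eps)$ of $\hat\theta_n$. Pass to a subsequence on which \eqref{eq:conv} holds and $(\theta_n'-\theta_n)/(\beta_n\eps)$ either diverges or converges to some $a$. In the first case $P(\theta_n'\in C_n)\to0$ by tightness. In the second its upper limit is at most $P(S=a)=0$. \hfill$\square$

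\bigskip
\noindent{\it Proof of Theorem \ref{thm:fixed}.}
By \eqref{eq:conv}, the limit along our subsequence is $\beta_*S$. Since $\iota=0$, \eqref{eq:HD} and \eqref{eq:Z} identify $\beta_*S$ with the stated minimiser. Its law does not depend on the subsequence.

Under \eqref{eq:radial} we have $\sigma_n=\sigma-\lambda^Tm(\theta)/M$. So by \eqref{eq:kkt}, $(\lambda_n,\theta_n,\beta_n)$ solves
\[
z=\beta\nabla_\lambda\sigma,\qquad\sigma=1,\qquad(\nabla z)^T\lambda=\beta\nabla_\theta\sigma
\]
up to $O(1/M)$. By (A3), the first two equations give $\lambda_n=\bar\lambda(\theta_n)+O(1/M)$ and $\beta_n=\gamma(\theta_n)+O(1/M)$. The third then reads $\nabla\gamma(\theta_n)=O(1/M)$, and (A4) gives $\theta_n-\theta_*=O(1/M)$. This is $o(\eps)$ when $\alpha<2$. \hfill$\square$

\bigskip
\noindent{\it Proof of Theorem \ref{thm:dir}.}
In both cases $\iota=0$ and \eqref{eq:flat} holds. In case (i) this is because $\sigma$ is free of $\theta$ and $z$ is affine. There $\gamma(\tilde\theta_n+\delta_n\vartheta)=\delta_n\gamma_0(\vartheta)$. In case (ii), $\gamma_0$ is the function $\gamma_\infty$ of \eqref{eq:ginf}, with $\omega=0$.

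So in both cases $\gamma_0$ has a unique minimiser $\vartheta_*$, with maximiser $\lambda_*$, and \eqref{eq:beta} gives $\beta_n/\delta_n\to\bar\beta=\gamma_0(\vartheta_*)$. Apply the argument at \eqref{eq:ratio} to $y+A\vartheta$ and $\sigma(\cdot,\theta_*)$. It gives $H=\bar\beta^2H_0$. By \eqref{eq:conv} the limit is $\bar\beta S$, and Lemma \ref{lem:limit} gives its law. \hfill$\square$

\bigskip
\noindent{\it Proof of Theorem \ref{thm:cr}.}
We truncate $f_\kappa$ in the same way as the logarithm, with $f_\kappa''\le f''\le0$ on $(b,1)$. The behaviour of the logarithm near $x=1$ was used only for the lower bound in Lemma \ref{lem:red}. There we now multiply $\lambda$ by $1-n^{-\nu'}$. This changes $\Phi_n$ by $O(n^{-\nu'})$ and leaves a gap $f-f_\kappa$ of at most $n^{\nu'/|\kappa|}$. For $\nu'<|\kappa|\nu$ the total error is still a negative power of $n$.

Elsewhere in the Appendix we used only concavity, smoothness and the first two derivatives at zero. Now $f_\kappa'(0)=-1$ and $f_\kappa''(0)=-1/|\kappa|$, so the limit of $\chi_n$ is divided by $|\kappa|$. This divides $\omega$ and $\iota$ by $|\kappa|$, and turns $c_n$ into $|\kappa|c_n$ in Lemma \ref{lem:loc}. In Theorem \ref{thm:main}(a) it multiplies both the gradient and the Hessian of the criterion by $|\kappa|$, so the limit law of the minimiser is unchanged. The proof of Theorem \ref{thm:main}(b) allows any $\iota\ge0$, and in Theorems \ref{thm:fixed} and \ref{thm:dir} we have $\iota=0$. \hfill$\square$

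\end{document}
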